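# Robust regression beyond incoherence: polynomial-time recovery of analytic models at breakdown point 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that robust regression over Gaussian covariates needs neither incoherence nor a tractable projection onto the model. Consider any model $\Psi(P_1(x),\dots,P_k(x))$, where $\Psi$ is a fixed real-analytic function of moderate growth and the $P_j$ are unknown polynomials in $d$ variables, of bounded degree and norm. We recover it to $L^2$ error $\delta$ in time polynomial in $d$ and $1/\delta$, even if an adaptive adversary rewrites any fixed fraction below $1/2$ of the responses. No separation or non-degeneracy condition is imposed. The result covers kernel machines with unknown centres and metrics, sums of sinusoids with off-grid frequencies, and smooth neural networks and attention layers of any fixed architecture. To our knowledge, no polynomial-time algorithm was known at this generality even without corruptions. The underlying principle is that regression is robust whenever differences of models oscillate little along random circles.

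## 1 Introduction and problem statement

Covariates $x^1,\dots,x^n$ are drawn independently from $\gamma=\mathcal N(0,I_d)$, with $d\ge2$. An adversary who has seen them and the true function $f$ chooses vectors $\mathbf b,\mathbf e$, and we observe

$$y_i=f(x^i)+b_i+e_i,\qquad \|\mathbf b\|_0\le\varepsilon n,\quad \|\mathbf e\|_\infty\le\sigma. \tag{1}$$

Mukhoty, Dutta and Kar (2021) proposed alternating projections (APIS) as a common method for such problems. APIS needs the signal to lie in a union of subspaces that admits a fast projection and is incoherent with sparse vectors. Both demands are restrictive. Once centres, frequencies or hidden weights must be learnt, the union is a continuum and projecting onto it is a non-convex fitting problem. Incoherence limits $\varepsilon$, and their guarantee for the RBF kernel allows $\sqrt n$ corruptions.

Can both demands be dropped? We show that they can, for every $\varepsilon<1/2$, for the models

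$$f(x)=\Psi(P_1(x),\dots,P_k(x)),\qquad \deg P_j\le m,\quad \|P_j\|_{L^2(\gamma)}\le B. \tag{2}$$

Here the analytic link $\Psi$ and the numbers $k,m\ge1$ and $B$ are fixed, while $d$ grows.

**Key idea:** On a circle in $\mathbb R^d$, model (2) has only constantly many parameters, so all candidates can be listed. No training point lies on the circle, but we do not need the values of $f$ there. It suffices to know the *rank* of $f(x)$ among the guesses made by random circles through $x$. This rank is close to a polynomial of constant degree in $x$, however accurate the guesses have become, so it can be learnt from corrupted data. We call the method RING (rank inference on Gaussian circles).

**Algorithm 1** The RING framework (details in Sect. 4)

```
Input: data, a finite set N of candidate functions on the circle, precision τ
for t = 1, ..., T do
    u_i ← LEVEL_t(x^i, y_i) for all i   // rank of y_i among current guesses
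    G_t ← smoothed low-degree fit of the levels u_i to the points x^i
end for
return PREDICT                          // built from G_1, ..., G_T
```

**What RING is told:** It is given $\Psi,m,B$ and upper bounds $\varepsilon,\sigma$. It needs no initial estimate of the $P_j$.

### 1.1 A guide to the paper

1. *What is the main result?* Theorem 2 in Sect. 6, which recovers (2) in polynomial time.
2. *What replaces incoherence?* The oscillation condition of Definition 1. Analytic models satisfy it automatically.
3. *What if the model is not analytic?* Theorem 1 still predicts to high precision on nearly a $1-\varepsilon$ fraction of inputs. For ReLU networks this fraction is optimal.
4. *What is not achieved?* See Sect. 6.4.

## 2 The intuition behind RING

**Why not fit a polynomial?** Approximating a non-polynomial $f$ to accuracy $\delta$ needs a degree that grows as $\delta\to0$. That degree appears in the exponent of $d$.

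**Why comparisons are easier:** Let $f'$ be another model. Along a circle, $f-f'$ changes sign a bounded number of times, even if it is tiny. So the answer to "is $f(x)>f'(x)$?" rarely changes under a small perturbation of $x$, and constant-degree regression can learn it. A corrupted response spoils only one such answer, whatever its size.

**Why circles need not agree:** We cannot search over $f'$, which has on the order of $d^m$ parameters. Instead, each circle runs its own multiplicative-weights search. The resulting guesses need not come from any global function. Lemma 1 shows that comparisons stay stable all the same, once averaged over the circles through a point.

**Why analyticity gives recovery:** The adversary may corrupt an entire region. To evaluate $f$ at a point $z$ there, we draw a random circle through $z$ and fit the model on a short arc a quarter turn away. That arc is almost independent of $z$, so the predictions on it are mostly right on average. We then continue the fit back to $z$. Resolution of singularities shows that this continuation is stable even when the parameters are degenerate.

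## 3 Related works and contributions in context

### 3.1 Summary of contributions

We give a general principle for high-precision robust prediction (Theorem 1) and deduce consistent polynomial-time recovery at the optimal breakdown point (Theorem 2). The main new ingredient is the use of ranks to connect random samples with mutually inconsistent local searches.

### 3.2 Robust non-parametric regression

APIS requires an incoherence constant $\mu<1/9$, or $\mu<1/3$ for a single subspace. Moradi et al. (2025) study smoothing splines in one dimension. Li and Neykov (2026) bound minimax risks for general classes using estimators built on packings.

**Comparison:** The largest $\varepsilon n$ entries of a vector carry at least an $\varepsilon$ fraction of its energy, so $\mu\ge\varepsilon$. The APIS guarantee therefore cannot approach $1/2$ for any model. Packings of (2) have size exponential in $d$.

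### 3.3 Robust polynomial and Fourier regression

Kane et al. (2017) and Arora et al. (2024) fit polynomials in constantly many variables with any fraction below $1/2$ of randomly placed outliers. Chen and De (2020) treat Fourier-sparse functions with random outliers. Klivans et al. (2018) handle adaptive corruptions in high dimension, at a rate that decays with the degree. Diakonikolas et al. (2026) study linear models with clean Gaussian covariates.

**Comparison:** We allow adaptive placement, high dimension and non-linear parameters together. Some of these works allow corrupted or non-Gaussian covariates, which we do not.

### 3.4 Non-linear models over Gaussian covariates

With clean data, one-hidden-layer ReLU networks of fixed width are learnable in polynomial time (Chen et al. 2023). The algorithm of Chen et al. (2021) for deep ReLU networks takes time exponential in $1/\delta$. Chen and Meka (2020) and Wang et al. (2024) learn polynomial links under non-degeneracy conditions. With corruptions, Diakonikolas et al. (2021) recover a single neuron when outliers are randomly placed. Diakonikolas et al. (2025) robustly learn multi-index models in time exponential in a power of $1/\delta$.

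**Comparison:** Theorem 2 is polynomial in $1/\delta$ at any fixed depth, permits non-linear features, and has no non-degeneracy condition. It does not cover ReLU activations, for which we obtain only Theorem 1.

### 3.5 Ideas used from earlier work

Kane (2011) bounded the noise sensitivity of polynomial threshold functions by counting sign changes on Gaussian circles. Lemma 1 extends that idea to guesses that depend on the circle. Learning noise-stable functions by low-degree regression follows Kalai et al. (2008), and the weight update follows Littlestone and Warmuth (1994). Lemma 2 is a version of a result of Blanc et al. (2022). Self-correction along random curves is classical (Gemmell et al. 1991; see Arora et al. 2023 for the Gaussian setting). Lemma 6 is related to the uniform Bernstein inequalities of Fefferman and Narasimhan (1995) and Roytwarf and Yomdin (1997).

## 4 RING: rank inference on Gaussian circles

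**Adversary model:** The adversary knows everything except the algorithm's random coins. Responses are rational. Real responses can be rounded first, at the price of doubling $\sigma$.

**Computation:** Real arithmetic, sampling a uniform or Gaussian variable, and evaluating $\Psi$ or an elementary function each cost one step. In Theorem 1, so does evaluating a candidate.

**Notation:** $\|\cdot\|$ is the $L^2(\gamma)$ norm on functions, $H_\beta$ are the orthonormal Hermite polynomials, and $\mathrm{clip}_\Lambda$ truncates to $[-\Lambda,\Lambda]$. A *Gaussian circle* is $X(\theta)=g\cos\theta+g'\sin\theta$ with $g,g'\sim\gamma$ independent. For $x'=\rho x+\sqrt{1-\rho^2}\,g$, put $\mathsf S_\rho F(x)=\mathbb E[F(x')\mid x]$, so that $\mathsf S_\rho H_\beta=\rho^{|\beta|}H_\beta$. Let $\psi$ be the distribution function of the uniform law on $[-1,1]$.

**Parameters:** Given a slack $\eta\in(0,1)$, an oscillation bound $\omega\ge1$ and a candidate set $\mathscr N$, put

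$$\kappa=\frac1{\lceil100/\eta\rceil},\quad \Gamma=\{0,\kappa,2\kappa,\dots,1\},\quad J=\kappa^{-3},\quad T=\Big\lceil\frac{\ln(2|\mathscr N|)}\kappa\Big\rceil,$$

$$N=\lceil2\pi\omega^2\kappa^{-16}\rceil,\qquad \rho=1-\frac{\kappa^4}N,\qquad N'=\Big\lceil\frac{3\ln(1/\kappa)}{1-\rho}\Big\rceil.$$

Let $D\le(d+1)^{N'}$ be the number of indices with $|\beta|\le N'$, and put $\Lambda=2\sqrt D/\kappa^3$ and $\vartheta=\Lambda^{-2}$. An interval is *long* if its length is at least $\tau$, and *short* otherwise.

Each *table* $G_t$ maps points of $\mathbb R^d$ to distributions on $\Gamma$. Every call below uses fresh coins. Note that $\mathrm{LEVEL}_t$ uses only $G_1,\dots,G_{t-1}$.

**Algorithm 2** Subroutines

```
GUESS_t(x):
    draw θ uniform in [0,2π) and g ~ γ
    let X(φ) = x cos(φ-θ) + g sin(φ-θ)
    for s < t: draw θ_s uniform and set I_s ← INTERVAL_s(X(θ_s))
    score(p) ← number of s < t with I_s long and p(θ_s) in I_s
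    draw p from N with probability proportional to 2^score(p)
    return p(θ)

RANK_t(x):
    obtain z_1, ..., z_J from J calls to GUESS_t(x)
    return the function Û(y) = (1/J) Σ_j ψ((y - z_j)/τ)

LEVEL_t(x,y):
    Û ← RANK_t(x); return the point of Γ nearest to Û(y)

INTERVAL_t(x):
    Û ← RANK_t(x); draw u ~ G_t(x)
    return {y : |Û(y) - u| ≤ 5κ}

PREDICT(x):
    draw t uniform in {1,...,T}; I ← INTERVAL_t(x)
    return the midpoint of I if I is short, and 0 otherwise
```

**Fitting the tables:** For $u\in\Gamma$ and $|\beta|\le N'$, let $a_{t,u,\beta}$ be

$$\frac1n\sum_i\mathbf 1[u_i=u]\,\frac{\mathrm{clip}_\Lambda(H_\beta(x^i))}\Lambda$$

rounded to the nearest multiple of $\vartheta/2$. Then $G_t(x)$ is the Euclidean projection onto the probability simplex of the vector

$$\Big(\Lambda\sum_{|\beta|\le N'}\rho^{|\beta|}a_{t,u,\beta}H_\beta(x)\Big)_{u\in\Gamma}. \tag{3}$$

## 5 Applications

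### 5.1 Signal models

Constants are polynomials, so unknown scalar weights can be counted among the $P_j$. Below, the number of atoms $s$ and the architectures are fixed, and scalar weights are bounded.

**Kernel machines with free centres and metrics:** Let

$$f(x)=\sum_{j\le s}c_j\exp\big(-(x-a_j)^\top\Sigma_j(x-a_j)\big),$$

with $\Sigma_j\succeq0$ and $\operatorname{tr}\Sigma_j+a_j^\top\Sigma_ja_j$ bounded. Each quadratic form has norm at most $\sqrt3$ times this quantity, so (2) holds with $m=2$. Centres may be arbitrarily close.

**Fourier-sparse signals:** Let $f(x)=\sum_{j\le s}c_j\cos(\langle w_j,x\rangle+\phi_j)$ with bounded frequency vectors. No grid or frequency gap is needed. Polynomial phases are also allowed.

**Smooth networks and attention:** For tanh, logistic, softplus or GELU networks, the $P_j$ are the first-layer pre-activations and the later weights. For softmax attention over a fixed number of tokens with scalar output, they are the quadratic scores and the linear values.

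**Piecewise analytic models:** We call $\Psi$ *piecewise analytic* if it is a finite composition of everywhere real-analytic functions and $\max$. Deep ReLU networks are of this kind.

**Table 1** Guarantees under (1), for fixed $\varepsilon<1/2$ and $\eta>0$

| Model | Error | Time |
|---|---|---|
| Kernel machines with free centres and metrics | $O(\sigma^c)$ in $L^2$ | $(d/\sigma)^{O(1)}$ |
| Off-grid sinusoids, smooth networks, attention | $\sigma\,\mathrm{polylog}(1/\sigma)$ in $L^2$ | $(d/\sigma)^{O(1)}$ |
| Piecewise analytic models | $O(\sigma)$ with probability $1-\varepsilon-\eta$ | $(d/\sigma)^{O(1)}$ |
| Unit ball of the RBF space of bandwidth $\sqrt d$ | as above | $d^{O(\log^2(1/\sigma))}$ |

### 5.2 Corruption models

Gaussian noise of standard deviation $\sigma_0$ fits (1) with $\sigma=O(\sigma_0)$, once its few large values are counted as corruptions. Model misspecification can be absorbed in the same way. If the clean responses are exact, $\sigma>0$ may be chosen freely.

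## 6 Recovery, breakdown points and limitations

Complete proofs appear in the appendices.

### 6.1 Bounded oscillation

A function has *at most $\omega$ monotone pieces* on an interval if the interval is a union of $\omega$ closed intervals, on each of which the function is weakly monotone.

**Definition 1** (*Circle cover*) A finite set $\mathscr N$ of continuous $2\pi$-periodic functions is an $(\omega,\tau,\kappa)$-cover of $f$ if

1. the difference of any two members has at most $\omega$ monotone pieces on $[0,2\pi]$, and
2. with probability at least $1-\kappa^4$ over a Gaussian circle $X$, some $p^*\in\mathscr N$ satisfies $\sup_\theta|f(X(\theta))-p^*(\theta)|\le\kappa^4\tau$.

**Theorem 1** *For each $\eta\in(0,1)$ there is a constant $C$ with the following property. Suppose that $\mathscr N$ is an $(\omega,\tau,\kappa)$-cover of $f$, with $\kappa$ as in Sect. 4. Suppose that (1) holds with any $\varepsilon<1$, with $\sigma\le\kappa\tau$, and with $n\ge d^{C\omega^2}\ln(2|\mathscr N|)$. Then, with probability at least $0.99$, RING returns a randomized predictor satisfying*

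$$\Pr_{x\sim\gamma,\ \mathrm{coins}}\big(|\mathrm{PREDICT}(x)-f(x)|\le\tau\big)\ge1-\varepsilon-\eta.$$

*A prediction takes at most $d^{C\omega^2}(2|\mathscr N|)^C$ steps, and training takes at most $n$ times this bound.*

**Proof** (*Sketch*) Ranks are stable, so the learnt interval contains $f(x)$ with probability nearly $1-\varepsilon$. A long interval spans few ranks, so it rarely contains a current guess. If long intervals often contained the truth, $p^*$ would outscore the guesses by more than multiplicative weights permits. Hence the intervals containing the truth are mostly short. Appendix A has the details.

For piecewise analytic models, Lemma 4 gives $\omega=O(1)$ and $|\mathscr N|=\tau^{-O(1)}$, with constants independent of $d$. Lemmas 4 and 5 thus yield the last two rows of Table 1.

### 6.2 Recovery of analytic models

**Theorem 2** *Fix $k,m,B$ and $\varepsilon<1/2$. Let $\Psi:\mathbb R^k\to\mathbb R$ be real-analytic, and suppose that for each multi-index $\beta$ there is $C_\beta$ with*

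$$|\partial^\beta\Psi(v)|\le C_\beta\exp(C_\beta|v|^{2/m})\qquad\text{for all }v\in\mathbb R^k. \tag{4}$$

*There are constants $c,C>0$ and an algorithm with the following guarantee for all $d\ge2$ and $\sigma\in(0,1)$. Let $f$ have the form (2) with $\|f\|_{L^4(\gamma)}\le B$, and let (1) hold with $n\ge d^C\log(e/\sigma)$. In time $n(d/\sigma)^C$, the algorithm outputs a function $\hat f$, evaluable in time $(d/\sigma)^C$, such that with probability at least $0.98$,*

$$\|\hat f-f\|\le C\sigma^c.$$

*If $\Psi$ and each of its derivatives grow at most polynomially, the bound improves to $C\sigma\log^C(e/\sigma)$.*

In particular, when the clean responses are exact, error $\delta$ needs $d^{O(1)}\log(1/\delta)$ samples and $(d/\delta)^{O(1)}$ time. Appendix C proves the theorem.

### 6.3 Can the guarantees be improved?

At $\varepsilon=1/2$, the adversary can label half the points by each of two models, so the breakdown point is optimal. If the class contains both $f$ and $f+\sigma$, error $\sigma/2$ is unavoidable. The second bound of Theorem 2 is then optimal up to logarithms.

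Analyticity cannot simply be removed. Take the models $0$ and $\max(x_1-t,0)$, where $\Pr(x_1>t)$ is slightly below $2\varepsilon$. For large $n$, the adversary can produce identical data from both with high probability. As $\tau\to0$, every predictor then fails for one of them with probability close to $\varepsilon$, matching Theorem 1.

### 6.4 Limitations

The covariates must be Gaussian. Any known covariance is allowed, since (2) is preserved by whitening. The exponents are large, and those in Theorem 2 depend on the model through non-explicit finiteness theorems. Some dependence on the model is to be expected, since a single high-frequency cosine is hard for statistical query algorithms (Diakonikolas et al. 2023).

The output $\hat f$ need not have the form (2). We report no experiments and do not claim that RING is practical. Where APIS applies, it is much faster.

# Appendix

## A A generic guarantee for RING: proof of Theorem 1

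Call $(x,y)$ *clean* if $|y-f(x)|\le\kappa\tau$. For fixed tables, define

$$U_t(x,y)=\mathbb E\,\psi\big((y-\mathrm{GUESS}_t(x))/\tau\big).$$

This is the distribution function of $\mathrm{GUESS}_t(x)+\tau\xi$, where $\xi$ is independent and uniform on $[-1,1]$. It is $1/(2\tau)$-Lipschitz in $y$.

Call an output of $\mathrm{RANK}_t(x)$ *accurate* if it is uniformly within $\kappa$ of $U_t(x,\cdot)$. That output is an empirical distribution function smoothed by the same noise. By the Dvoretzky–Kiefer–Wolfowitz inequality, it is inaccurate with probability at most $2e^{-2J\kappa^2}\le\kappa$.

If $x\sim\gamma$, the curve $X$ inside $\mathrm{GUESS}_t(x)$ is a Gaussian circle, $x=X(\theta)$, and $\theta$ is uniform and independent of $(X,p)$.

### A.1 Ranks are stable

**Lemma 1** *For any tables, let $F(x)=U_t(x,f(x))$. If $x,g\sim\gamma$ are independent and $x'=\rho x+\sqrt{1-\rho^2}\,g$, then $\Pr(|F(x)-F(x')|>\kappa)\le\kappa$.*

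**Proof** Take $(X,p,\theta)$ as above and put

$$\Phi(\varphi)=\psi\big((f(X(\varphi))-p(\varphi))/\tau\big)\in[0,1].$$

Then $F(x)=\mathbb E[\Phi(\theta)\mid X(\theta)=x]$. Let $F_l$ be the degree-$l$ Hermite component of $F$, and let $R=\sum_{l>N}F_l$. With $h=\kappa^4/\omega$, define

$$\bar\Phi(\theta)=\frac1h\int_0^h\Phi(\theta+s)\,ds,\qquad \bar R(\theta)=\frac1h\int_0^hR(X(\theta-s))\,ds.$$

Shifting the uniform variable $\theta$ gives

$$\|R\|^2=\mathbb E[\Phi(\theta)R(X(\theta))]=\mathbb E[(\Phi-\bar\Phi)(\theta)\,R(X(\theta))]+\mathbb E[\Phi(\theta)\bar R(\theta)]. \tag{5}$$

Suppose that $X$ has an approximant $p^*$ as in Definition 1. Then $\Phi$ is uniformly within $\kappa^4/2$ of $\psi((p^*-p)/\tau)$, a continuous periodic function whose total variation over a period is at most $\omega$. So the average of $|\Phi-\bar\Phi|$ over $\theta$ is at most $\kappa^4+h\omega/(2\pi)\le2\kappa^4$. The other circles have probability at most $\kappa^4$. As $|\Phi-\bar\Phi|\le1$, we get $\mathbb E(\Phi-\bar\Phi)^2\le3\kappa^4$.

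Next, $X(\theta-s)$ and $X(\theta-s')$ are standard Gaussians with correlation $\cos(s-s')$. Since $0\le\cos v\le e^{-v^2/2}$ for $|v|\le1$,

$$\mathbb E\bar R^2=\frac1{h^2}\int_0^h\!\!\int_0^h\sum_{l>N}\cos^l(s-s')\|F_l\|^2\,ds\,ds'\le\frac{\sqrt{2\pi/N}}h\|R\|^2\le\kappa^4\|R\|^2.$$

Cauchy–Schwarz in (5) now gives $\|R\|\le(\sqrt3+1)\kappa^2\le3\kappa^2$. Therefore

$$\mathbb E(F(x)-F(x'))^2=2\sum_l(1-\rho^l)\|F_l\|^2\le2N(1-\rho)+2\|R\|^2\le20\kappa^4.$$

Markov's inequality bounds the required probability by $20\kappa^2\le\kappa$. ∎

### A.2 Replacing the adversary by a distribution

Define $Q=T|\Gamma|D$ functions with values in $[-1,1]$ by

$$q_{t,u,\beta}(x,y)=\Pr(\mathrm{LEVEL}_t(x,y)=u)\cdot\mathrm{clip}_\Lambda(H_\beta(x))/\Lambda.$$

They are determined by the array $a=(a_{t,u,\beta})$.

**Lemma 2** *Let $n\ge C_0Q\vartheta^{-2}\ln(1/\vartheta)$ for a large absolute constant $C_0$. With probability at least $0.99$, there is a distribution $\mathcal D$ of pairs $(x,y)$ such that $x\sim\gamma$, the pair is clean with probability at least $1-\varepsilon-\kappa$, and $|a_{t,u,\beta}-\mathbb E_{\mathcal D}q_{t,u,\beta}|\le\vartheta$ for all $t,u,\beta$.*

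**Proof** There are at most $(7/\vartheta)^Q$ possible arrays. For each, let $\mathbf q^a(x,y)\in[-1,1]^{Q+1}$ list the $Q$ functions together with the indicator of being clean. For $\|v\|_1\le1$, put

$$h_{a,v}(x)=\sup_{y\in\mathbb Q}\langle v,\mathbf q^a(x,y)\rangle.$$

This lies in $[-1,1]$ and is $1$-Lipschitz in $v$ for the $\ell_1$ norm. Take a $\vartheta/16$-net of the $\ell_1$ ball, of size at most $(48/\vartheta)^{Q+1}$. Hoeffding's inequality at deviation $\vartheta/8$ and a union bound show that, with probability at least $0.995$,

$$\frac1n\sum_ih_{a,v}(x^i)\le\mathbb E_\gamma h_{a,v}+\vartheta/4\qquad\text{for all }a,v. \tag{6}$$

This event concerns the covariates only.

Let $\mathcal K_a$ be the convex set of vectors $\mathbb E_{\mathcal D}\mathbf q^a$, where $\mathcal D$ ranges over distributions on $\mathbb R^d\times\mathbb Q$ with first marginal $\gamma$. Its support function is $v\mapsto\mathbb E_\gamma h_{a,v}$, because a nearly maximizing rational $y$ can be chosen measurably in $x$. Whatever the responses are, (6) and the separation theorem place $\frac1n\sum_i\mathbf q^a(x^i,y_i)$ within $\ell_\infty$ distance $\vartheta/4$ of the closure of $\mathcal K_a$. It is thus within $\vartheta/2$ of some $\mathbb E_{\mathcal D}\mathbf q^a$. Apply this to the array actually computed.

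Finally, condition on the data and on the rounds before $t$. The levels $u_i$ are independent, so Hoeffding's inequality applies again. With probability at least $0.995$, all $Q$ averages are within $\vartheta/4$ of $\frac1n\sum_iq_{t,u,\beta}(x^i,y_i)$. Rounding adds at most $\vartheta/4$. The claim on clean pairs follows since $\vartheta\le\kappa$. ∎

Since $N'=O_\eta(\omega^2)$, the sample size in Theorem 1 suffices. From now on, fix tables and a distribution $\mathcal D$ as in Lemma 2.

### A.3 Two properties of the intervals

Say that $I$ *captures* $f(x)$ if it contains $[f(x)-\kappa\tau,f(x)+\kappa\tau]$.

**Lemma 3** *Let $x\sim\gamma$, and let $I=\mathrm{INTERVAL}_t(x)$ and $z=\mathrm{GUESS}_t(x)$ use independent coins. Then*

$$\Pr(I\text{ captures }f(x))\ge1-\varepsilon-5\kappa,\qquad\Pr(I\text{ is long and }z\in I)\le25\kappa.$$

**Proof** Let $b_u(x)$ be the probability that $\mathrm{LEVEL}_t(x,y)=u$ when $y\sim\mathcal D(\cdot\mid x)$. Clipping $H_\beta$ changes $\mathbb E[b_uH_\beta]$ by at most $\mathbb EH_\beta^2/\Lambda=1/\Lambda$. Hence

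$$|\Lambda a_{t,u,\beta}-\mathbb E[b_uH_\beta]|\le2/\Lambda=\kappa^3/\sqrt D.$$

Since $\rho^{N'}\le\kappa^3$, coordinate $u$ of (3) is within $2\kappa^3$ of $\mathsf S_\rho b_u$ in $L^2$. The vector $G^*(x)=(\mathsf S_\rho b_u(x))_u$ lies in the simplex, and projection onto the simplex is non-expansive. So

$$\mathbb E\|G_t(x)-G^*(x)\|_1\le2|\Gamma|\kappa^3\le\kappa.$$

Draw $x'$ as in Lemma 1, then $y'\sim\mathcal D(\cdot\mid x')$, and put $u^*=\mathrm{LEVEL}_t(x',y')$. Given $x$, the law of $u^*$ is $G^*(x)$. We can therefore couple $u^*$ with the level $u$ used by $I$ so that they differ with probability at most $\kappa$. With probability at least $1-\varepsilon-5\kappa$, all of the following hold:

- $(x',y')$ is clean and $u=u^*$;
- the two calls to RANK, at $x$ and at $x'$, are accurate;
- $|F(x)-F(x')|\le\kappa$.

On this event, rounding, accuracy and cleanness give $|u-F(x')|\le\kappa/2+\kappa+\kappa/2$. Thus $|u-F(x)|\le3\kappa$. If $|y-f(x)|\le\kappa\tau$, the function $\hat U$ computed at $x$ satisfies $|\hat U(y)-F(x)|\le3\kappa/2$. So $y\in I$, which proves the first claim.

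For the second, fix $x$ and $I$, and suppose that $I$ is long and came from an accurate call. Then $I\subseteq\{y:|U_t(x,y)-u|\le6\kappa\}$. As $U_t(x,z+\tau\xi)$ is uniform on $[0,1]$, we have $\Pr(z+\tau\xi\in I)\le12\kappa$. If $z\in I$, then $I$ contains at least half of $[z-\tau,z+\tau]$. Hence $\Pr(z\in I)\le24\kappa$. Inaccurate calls add at most $\kappa$. ∎

### A.4 Completing the proof

Draw a Gaussian circle $X$, independent uniform angles $\theta_1,\dots,\theta_T$, and $I_t=\mathrm{INTERVAL}_t(X(\theta_t))$. Start each $p\in\mathscr N$ at weight $1$, and double its weight in round $t$ if $I_t$ is long and contains $p(\theta_t)$. Let $g_t$ be the fraction of the total weight doubled in round $t$.

Before round $t$, the circle, the angle $\theta_t$ and the weights have the same joint law as inside $\mathrm{GUESS}_t(x)$ with $x\sim\gamma$. The interval $I_t$ depends on them only through $x=X(\theta_t)$. So Lemma 3 gives $\mathbb Eg_t\le25\kappa$.

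The final total weight is $|\mathscr N|\prod_t(1+g_t)$. Therefore no candidate is doubled more than $2(\ln|\mathscr N|+\sum_tg_t)$ times. If $p^*$ exists, it is doubled whenever $I_t$ is long and captures $f(X(\theta_t))$. Consequently,

$$\sum_t\Pr\big(I_t\text{ is long and captures }f(X(\theta_t))\big)\le\kappa^4T+2\ln|\mathscr N|+50\kappa T\le53\kappa T.$$

For uniform $t$, the interval is thus short and captures $f(x)$ with probability at least $1-\varepsilon-58\kappa\ge1-\varepsilon-\eta$. Its midpoint is then within $\tau$ of $f(x)$.

The cost $c_t$ of $\mathrm{INTERVAL}_t$ satisfies $c_t\le A+J\sum_{s<t}c_s$, where $A=\mathrm{poly}(d,D,J,T,|\mathscr N|)$. So $c_t\le A(J+1)^{t-1}$, and $(J+1)^T\le(2|\mathscr N|)^{O_\eta(1)}$. Training makes $nT$ calls to LEVEL, which obey the same bound. This proves Theorem 1. ∎

## B Circle covers for the applications

We use the following consequence of the o-minimality of restricted analytic functions (van den Dries 1986), together with the monotonicity and uniform finiteness theorems (van den Dries 1998, Ch. 3).

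**Fact 1** *Let $u(\lambda,r)$ be piecewise analytic, $K$ a compact box and $[a,b]$ an interval. There is $\omega$ such that $u(\lambda,\cdot)$ has at most $\omega$ monotone pieces on $[a,b]$ for every $\lambda\in K$.*

**Lemma 4** *Let $\Psi$ be piecewise analytic. There are $\omega$ and $C$, depending only on $\Psi,m,B,\kappa$, such that for every $\tau\le1$ the models (2) share an $(\omega,\tau,\kappa)$-cover of size at most $(C/\tau)^{k(2m+1)}$.*

**Proof** Each $P_j\circ X$ is a trigonometric polynomial of degree at most $m$, whose mean square over the circle has expectation at most $B^2$. By Markov's inequality, with probability at least $1-\kappa^4$ all their coefficients lie in $[-A,A]$, where $A=B\sqrt{2k}/\kappa^2$.

Let $p_a$ be the $k$-tuple of trigonometric polynomials with coefficients $a\in[-A,A]^{k(2m+1)}$. On this box, $a\mapsto\Psi\circ p_a$ is Lipschitz for the supremum norm. A grid whose spacing is a small constant times $\tau$ therefore gives condition 2. Fact 1, applied to $\Psi(p_a(\theta))-\Psi(p_{a'}(\theta))$, gives condition 1. ∎

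**Lemma 5** *For fixed $\kappa$ and $\tau\le1/2$, the functions in the unit ball of the RKHS of $\exp(-|x-x'|^2/(2d))$ share an $(\omega,\tau,\kappa)$-cover with $\omega=O(\log(1/\tau))$ and $\ln|\mathscr N|=O(\log^2(1/\tau))$.*

**Proof** By Steinwart et al. (2006), such a function has the form

$$f(z)=e^{-z\cdot z/(2d)}\sum_\beta\frac{c_\beta z^\beta}{\sqrt{\beta!\,d^{|\beta|}}},\qquad\sum_\beta c_\beta^2\le1.$$

It is entire, and Cauchy–Schwarz gives $|f(z)|\le\exp(|\operatorname{Im}z|^2/d)$. With probability at least $1-\kappa^4$, the vectors defining $X$ satisfy $|g|^2+|g'|^2\le2d/\kappa^4$. Then $|f\circ X|\le\exp(3/\kappa^4)$ on the strip $|\operatorname{Im}\theta|\le1$, so its $l$-th Fourier coefficient is $O(e^{-|l|})$.

Truncate at degree $m=O(\log(1/\tau))$ and round the coefficients to a grid whose spacing is a small constant times $\tau/m$. A difference of two such trigonometric polynomials has at most $2m+1$ monotone pieces. ∎

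## C Recovery of analytic models: proof of Theorem 2

### C.1 Uniformly stable continuation

We use Hironaka's theorem in the form stated by Atiyah (1970).

**Fact 2** *Let $g\not\equiv0$ be real-analytic near a point of $\mathbb R^p$. There are a neighbourhood $V$ of that point, a real-analytic manifold $\tilde V$ and a proper analytic map $\chi:\tilde V\to V$ that is an isomorphism over $\{g\ne0\}$, with the following property. Near each point of $\tilde V$, in suitable coordinates centred there, $g\circ\chi$ is a monomial times a nowhere vanishing analytic function.*

**Lemma 6** *Let $u(\lambda,r)$ be real-analytic on $\mathbb R^p\times\mathbb R$, and let $K\subset\operatorname{int}K'$ be compact boxes. Suppose that $u(\lambda,\cdot)$ has at most $\omega'$ monotone pieces on $[0,1]$ for every $\lambda\in K'$. Let $S\subset[0,1]$ consist of $\omega'+1$ points. There are $C,\ell$ such that, for all $\lambda\in K$ and all $r\in\mathbb R$,*

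$$|u(\lambda,r)|\le C\,\max_{s\in S}|u(\lambda,s)|\cdot\max_{|\beta|\le\ell}\ \sup_{\lambda'\in K'}|\partial_\lambda^\beta u(\lambda',r)|.$$

**Proof** We first record a uniqueness property. If an analytic function on $\mathbb R$ has at most $\omega'$ monotone pieces on $[0,1]$ and vanishes on $S$, it is identically zero. Indeed, two of its zeros lie in one piece, so it vanishes between them.

Let $g(\lambda)=\sum_{s\in S}u(\lambda,s)^2$. If $g\equiv0$, uniqueness proves the lemma. Otherwise, apply Fact 2 at each point of $K$. The resulting maps are proper with dense image, hence onto. By compactness and rescaling, we obtain finitely many analytic maps $\chi:(-2,2)^p\to K'$ such that the sets $\chi([-1,1]^p)$ cover $K$ and

$$g(\chi(\xi))=\xi^{2\beta}e(\xi),\qquad e>0.$$

Here $\beta$ and $e$ depend on the map, and the exponents are even because $g\ge0$.

Fix one map and put $v(\xi,r)=u(\chi(\xi),r)$. We claim that

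$$\partial_{\xi_i}^jv=0\quad\text{on }\{\xi_i=0\},\qquad\text{for all }j<\beta_i\text{ and all }r. \tag{7}$$

Fix the other coordinates of $\xi$. Suppose that (7) fails, and let $j<\beta_i$ be least such that the Taylor coefficient $v_j(r)$ of $\xi_i^j$ is not identically zero in $r$. Then $v_j$ is analytic and is the pointwise limit of $v/\xi_i^j$ as $\xi_i\downarrow0$. Passing to a sequence along which the breakpoints converge shows that $v_j$ has at most $\omega'$ monotone pieces on $[0,1]$.

For $s\in S$ we have $|v(\xi,s)|\le\sqrt{g(\chi(\xi))}=O(\xi_i^{\beta_i})$, so $v_j(s)=0$. This contradicts uniqueness and proves (7).

Property (7) persists under differentiation in the other coordinates. Taylor's formula, applied one variable at a time, gives for $\xi\in[-1,1]^p$

$$|v(\xi,r)|\le|\xi^\beta|\sup_{[-1,1]^p}|\partial_\xi^\beta v(\cdot,r)|.$$

On this cube, $|\xi^\beta|\le C\sqrt{g(\chi(\xi))}$ and each derivative of $\chi$ is bounded. The chain rule completes the proof, with constants that do not depend on $r$. ∎

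### C.2 The model on short arcs

Put $\eta=(1/2-\varepsilon)/7$ and $A=\max(1,B\sqrt{k/\eta})$. For $\lambda=(w,a,b_1,\dots,b_m,b_1',\dots,b_m')$, with $w\in\mathbb R$ and the other entries in $\mathbb R^k$, define

$$\pi_\lambda(r)=a+\sum_{l=1}^m\Big(b_l\frac{\cos(lwr)-1}w+b_l'\frac{\sin(lwr)}w\Big),\qquad\phi_\lambda=\Psi\circ\pi_\lambda.$$

The two quotients equal $-lr\int_0^1\sin(lwrs)\,ds$ and $lr\int_0^1\cos(lwrs)\,ds$. So $\phi_\lambda(r)$ is jointly analytic, including at $w=0$. For bounded $\lambda$, these formulas also give $|\partial_\lambda^\beta\pi_\lambda(r)|=O((1+|r|)^{|\beta|+1})$.

Let $K_0$ be the box on which all coordinates of $\lambda$ lie in $[-A,A]$. Fact 1 bounds by some $\omega'$ the number of monotone pieces of $\phi_\lambda-\phi_{\lambda'}$ on $[0,1]$, for $\lambda,\lambda'\in2K_0$. Put $M=\lceil\omega'/\eta^2\rceil$ and $r_i=i/M$ for $1\le i\le M$.

Apply Lemma 6 to this difference, for each of the finitely many sets $S$ of $\omega'+1$ nodes $r_i$. For $\lambda,\lambda'\in K_0$ and $r\ge1$ we obtain

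$$|\phi_\lambda(r)-\phi_{\lambda'}(r)|\le\mathcal E(r)\max_{s\in S}|\phi_\lambda(s)-\phi_{\lambda'}(s)|. \tag{8}$$

By the chain rule and (4), we may take $\mathcal E(r)=C\exp(Cr^{2/m})$. In the case of polynomial growth, we may take $\mathcal E(r)=Cr^C$.

### C.3 Correcting the predictor

We may assume that $\sigma$ is below a suitable constant, since otherwise $\hat f=0$ suffices. Apply Theorem 1 and Lemma 4 with $\tau=\sigma/\kappa$. With probability at least $0.99$, the function

$$\operatorname{acc}(x)=\Pr(|\mathrm{PREDICT}(x)-f(x)|\le\tau)$$

has mean at least $1-\varepsilon-\eta=1/2+6\eta$. Assume that this holds.

For $\zeta\le1/e$, chosen below, put $L=\ln(1/\zeta)$ and $w=1/(C_1L^{m/2})$, where $C_1\ge1$ is a large constant. Let $\mathscr L$ be a grid in the slice of $K_0$ with first coordinate $w$. Choose it so that every $\phi_\lambda$ in that slice is within $\tau$ on $[0,1]$ of one indexed by $\mathscr L$. A grid of size $(C/\tau)^{k(2m+1)}$ suffices.

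**Algorithm 3** Continuation to a point $z$

```
draw g ~ γ and let Y(t) = g cos t + z sin t
v_i ← PREDICT(Y(w r_i)) for i = 1, ..., M
while some λ in the grid has |φ_λ(r_i) - v_i| ≤ 2τ
      for at least ηM unassigned indices i do
    assign those indices to λ, forming one group
end while
draw i uniform in {1,...,M}
return φ_λ(π/(2w)) if i is assigned to λ, and 0 if i is unassigned
```

**Lemma 7** *Outside a set of $z$ of Gaussian measure at most $2\zeta$, Algorithm 3 returns a value within $\Delta=3\tau\,\mathcal E(\pi/(2w))$ of $f(z)$ with probability at least $1/2+\eta$.*

**Proof** Call $i$ *good* if $|v_i-f(Y(wr_i))|\le\tau$. Given $z$, the expected fraction of good indices is

$$W(z)=\frac1M\sum_i\mathbb E_g\operatorname{acc}\big(g\cos(wr_i)+z\sin(wr_i)\big).$$

Its mean over $z\sim\gamma$ is at least $1/2+6\eta$. For $0<t\le w\le1$, replacing $z$ by $z'$ changes the law of $Y(t)$ by at most $|z-z'|\tan t/\sqrt{2\pi}\le w|z-z'|$ in total variation. So $W$ is $w$-Lipschitz. By Gaussian concentration, $W(z)\ge1/2+5\eta$ outside a set of measure at most $e^{-\eta^2/(2w^2)}\le\zeta$.

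Next we check that the true restriction is usually indexed by $K_0$. Each $P_j(Y(t))$ is a trigonometric polynomial of degree at most $m$. Thus $f(Y(wr))=\phi_{\lambda^*}(r)$, where $a=(P_j(g))_j$ and $b_l,b_l'$ are $w$ times the non-constant coefficients. By Markov's inequality, $a\in[-A,A]^k$ with probability at least $1-\eta$. To control the other coordinates, let

$$Z(z)=\mathbb E_g\sum_j\frac1{2\pi}\int_0^{2\pi}P_j(Y(t))^2\,dt.$$

Jensen's inequality and Gaussian hypercontractivity, $\|P_j\|_{L^q(\gamma)}\le(q-1)^{m/2}\|P_j\|$ for $q\ge2$, give $(\mathbb EZ^L)^{1/L}\le kB^2(2L)^m$. Hence $Z(z)\le ekB^2(2L)^m$ outside a set of measure at most $\zeta$.

For such $z$, with probability at least $1-\eta$ over $g$, every coefficient has absolute value at most $\sqrt{2Z(z)/\eta}$. This is at most $1/w$ when $C_1$ is large. So $\lambda^*\in K_0$ with probability at least $1-2\eta$.

Suppose that $\lambda^*\in K_0$. Some grid point then fits all good indices to within $2\tau$, so fewer than $\eta M$ good indices remain unassigned. There are at most $1/\eta$ groups. Those with at most $\omega'$ good indices hold at most $\omega'/\eta\le\eta M$ good indices in total.

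For every other group, $|\phi_\lambda-\phi_{\lambda^*}|\le3\tau$ at $\omega'+1$ nodes. Since $\phi_{\lambda^*}(\pi/(2w))=f(z)$, inequality (8) shows that this group's output is within $\Delta$ of $f(z)$. The success probability is therefore at least $W(z)-2\eta-2\eta\ge1/2+\eta$. ∎

### C.4 Completing the proof

Let $\hat f(z)$ be the median of $\lceil L/\eta^2\rceil$ independent runs of Algorithm 3, clipped at $\zeta^{-1/4}$. By Lemma 7 and Hoeffding's inequality, the median is within $\Delta$ of $f(z)$ except with probability $3\zeta$ over $z$ and the coins. Clipping $f$ at the same level changes it by at most $B^4\sqrt\zeta$ in squared $L^2$ norm. Hence

$$\mathbb E_{\mathrm{coins}}\|\hat f-f\|^2\le2\Delta^2+(24+2B^4)\sqrt\zeta.$$

Draw the coins once and reuse them for every $z$, so that $\hat f$ is a fixed function. By Markov's inequality, with probability at least $0.99$,

$$\|\hat f-f\|\le C(\Delta+\zeta^{1/4}).$$

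Under (4), we have $\Delta\le C\sigma e^{C_2L}=C\sigma\zeta^{-C_2}$ for a constant $C_2\ge1$. Choosing $\zeta=\sigma^{1/(2C_2)}$ gives error at most $C\sigma^c$. Under polynomial growth, $\Delta\le C\sigma L^C$, and choosing $\zeta=\sigma^4$ gives error at most $C\sigma\log^C(e/\sigma)$.

An evaluation of $\hat f$ makes $O(L)$ calls to PREDICT and $O(L)$ searches of $\mathscr L$, so it takes $(d/\sigma)^{O(1)}$ steps. The sample size and training time follow from Theorem 1 and Lemma 4. This proves Theorem 2. ∎
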